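# The Reflectron without Rademacher complexity: A short proof by Gaussian smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

The Reflectron of Boffi and Slotine (2020) is a mirror descent version of the GLM-tron for learning generalized linear models. Their main theorem states that, for every strongly convex potential, it attains a dimension-free excess risk of order $m^{-1/2}$ from $m$ samples. The known proof relies on concentration in Hilbert space and on the theory of Rademacher complexity. We give a self-contained proof that uses neither. Its only probabilistic tool is a standard Gaussian change of measure, which we derive from the inequalities of Markov and Jensen and apply twice. The assumptions and the rate are unchanged, and the constants are explicit. The same argument covers $n$ outputs with weight sharing, where it lowers a factor $n^{3/2}$ in the original excess risk bound to $n$.

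## 1 Introduction

In a generalized linear model (GLM), the mean of a label is a known function $u$ of a linear score, $\mathbb E[y|x]=u(\langle\theta,\alpha(x)\rangle)$. If $u$ is nondecreasing and Lipschitz, the GLM-tron of Kakade et al. (2011) learns the model even though the square loss is nonconvex. Boffi and Slotine (2020, Theorem 3.1) extended this guarantee to a family of mirror flows, which they named the Reflectron.

The dynamical part of their proof is a short Lyapunov computation. Most of the work lies in four imported statistical results:

- a concentration inequality for sums in Hilbert space (their Lemma C.1);
- the Rademacher complexity of linear classes (their Theorem C.1);
- the contraction principle (their Theorem C.2);
- a uniform deviation bound (their Theorem C.3), which itself rests on symmetrization and the bounded differences inequality.

We replace all four by one lemma with a one-display proof. The lemma controls a random function at all parameters at once, provided the function is first averaged over a Gaussian perturbation of the parameter. The task is then to remove the perturbation. Our observation is that the theorem only needs the population error to be bounded by a *constant multiple* of the empirical error, plus a remainder. The inequality $(a+b)^2\le 2a^2+2b^2$ then removes the perturbation at a cost quadratic in its size, which gives exactly the required rate.

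### 1.1 Related work and significance

The earlier proofs of the full-batch guarantee that we know all use uniform convergence theory. This includes the analysis of Kakade et al. (2011) and the revised treatment of the Reflectron by Boffi et al. (2022). One can streamline the optimization step with the convex matching loss of Auer et al. (1996), as in the notes of Kanade (2018), but that route still needs Rademacher complexity and contraction. We keep the Bregman computation of Boffi and Slotine, and we stop the flow when the divergence first ceases to fall quickly, a device of Vaškevičius et al. (2020). Our simplification concerns the statistical step.

Lemma 3.1 below is not new. It is the PAC-Bayesian inequality (McAllester, 1999; Catoni, 2007) in the Gaussian form used by Oliveira (2013, Proposition 3.1) for lower tails of quadratic forms. Our first application of it adapts the mean estimation argument of Catoni and Giulini (2017). Perturbing a linear predictor and then returning to it is familiar from margin bounds (Langford and Shawe-Taylor, 2002). Risk comparisons that give up a constant factor are familiar from localization (Srebro et al., 2010).

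Several recent works apply smoothing to nonlinear losses. Nakakita (2024) treats the logistic loss by a second-order expansion, and Chardon et al. (2024) treat logistic Hessians through an auxiliary process. For smooth losses, Lemire Paquin et al. (2026) bound the cost of removing the perturbation by a Rademacher complexity. In our setting the removal is a pointwise inequality and needs no derivative of $u$. To our knowledge, the resulting proof is new even for the Euclidean potential.

## 2 Problem setting and background

We work under the assumptions of Boffi and Slotine (2020). The pairs $(x_i,y_i)_{i=1}^m$ are i.i.d. on $\mathcal X\times[0,1]$, and $\mathbb E[y|x]=u(\langle\theta,\alpha(x)\rangle)$ for some $\theta\in\mathbb R^p$. The link $u:\mathbb R\to[0,1]$ is nondecreasing and $L$-Lipschitz, and $\|\alpha(x)\|\le C$ for all $x$. Vector norms are Euclidean, and the constants $L,C,W,\sigma$ are positive.

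We index a hypothesis by the displacement $v\in\mathbb R^p$ of its parameter from $\theta$. Its pointwise error, excess risk and empirical error are

$$
f_v(x)=u(\langle\theta+v,\alpha(x)\rangle)-u(\langle\theta,\alpha(x)\rangle),\qquad
\varepsilon(v)=\mathbb E_x f_v(x)^2,\qquad
\hat\varepsilon(v)=\frac1m\sum_{i=1}^m f_v(x_i)^2 .
$$

The assumptions on $u$ give

$$
|f_v|\le1,\qquad |f_v-f_w|\le L|\langle v-w,\alpha\rangle|,\qquad f_v^2\le L f_v\,\langle v,\alpha\rangle. \tag{1}
$$

The last inequality follows from the second with $w=0$, because $f_v\langle v,\alpha\rangle\ge0$. We also write

$$
\alpha_i=\alpha(x_i),\qquad \xi_i=y_i-u(\langle\theta,\alpha_i\rangle),\qquad N=\frac1m\sum_{i=1}^m\xi_i\alpha_i ,
$$

so that $|\xi_i|\le1$ and $\mathbb E[\xi_i|x_i]=0$.

## 3 The Reflectron algorithm

Let $\psi$ be differentiable on a convex set containing $0$ and $\theta$. We assume that it is $\sigma$-strongly convex, meaning that

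$$
d_\psi(a\,\|\,b):=\psi(a)-\psi(b)-\langle\nabla\psi(b),a-b\rangle\ \ge\ \tfrac\sigma2\|a-b\|^2 .
$$

The Reflectron is the trajectory $(\hat\theta(t))_{t\ge0}$ defined by

$$
\frac{d}{dt}\nabla\psi(\hat\theta)=-\frac1m\sum_{i=1}^m\big(u(\langle\hat\theta,\alpha_i\rangle)-y_i\big)\alpha_i,\qquad \hat\theta(0)=0. \tag{2}
$$

Its hypothesis at time $t$ is $h_t=u(\langle\hat\theta(t),\alpha(\cdot)\rangle)$. We put $v(t)=\hat\theta(t)-\theta$, and write $\varepsilon(h_t)$ and $\hat\varepsilon(h_t)$ for the errors at $v(t)$.

Let $D(t)=d_\psi(\theta\,\|\,\hat\theta(t))$. Differentiation gives $\dot D=\langle v,\frac{d}{dt}\nabla\psi(\hat\theta)\rangle$, which is continuous in $t$.[^1] By (1) and (2),

$$
\dot D=\langle v,N\rangle-\frac1m\sum_{i=1}^m f_v(x_i)\langle v,\alpha_i\rangle\ \le\ \|v\|\,\|N\|-\frac{\hat\varepsilon(v)}{L}. \tag{3}
$$

[^1]: For twice differentiable $\psi$, as in the original proof, this is the chain rule. In general, let $w,w'$ be two points of the trajectory and $\Delta=\nabla\psi(w')-\nabla\psi(w)$. The increment of $D$ is $\langle w-\theta,\Delta\rangle+d_\psi(w\|w')$. Since $\sigma\|w'-w\|^2\le d_\psi(w\|w')+d_\psi(w'\|w)=\langle\Delta,w'-w\rangle$, we have $\|w'-w\|\le\|\Delta\|/\sigma$ and $0\le d_\psi(w\|w')\le\|\Delta\|^2/\sigma$. This gives both the formula and the continuity.

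### 3.1 Statistical guarantees

The next lemma turns an exponential moment bound at each fixed parameter into a bound at all parameters simultaneously. We write $\mathbb E$ for expectation over the data and $\mathbb E_g$ for expectation over an independent $g\sim\mathcal N(0,s^2I_p)$.

**Lemma 3.1** (Gaussian change of measure). *Let $F(v)$ be a measurable function of $v\in\mathbb R^p$ and the data, growing at most quadratically in $v$. Suppose that $\mathbb E\,e^{mF(v)}\le1$ for each $v$. Fix $s>0$ and $\delta\in(0,1)$. Then, with probability at least $1-\delta/2$,*

$$
\mathbb E_gF(v+g)\le\frac{\|v\|^2}{2ms^2}+\frac{\log(2/\delta)}m\qquad\text{for all }v\in\mathbb R^p .
$$

**Proof.** Exchanging expectations gives $\mathbb E\,\mathbb E_ge^{mF(g)}\le1$. By Markov's inequality, $\mathbb E_ge^{mF(g)}\le2/\delta$ with probability at least $1-\delta/2$. On this event, translate the Gaussian integral by any $v$ and apply Jensen's inequality:

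$$
\log\frac2\delta\ \ge\ \log\mathbb E_g\exp\Big(mF(v+g)-\frac{\langle v,g\rangle}{s^2}-\frac{\|v\|^2}{2s^2}\Big)\ \ge\ m\,\mathbb E_gF(v+g)-\frac{\|v\|^2}{2s^2}.\qquad\square
$$

We can now prove the main theorem of Boffi and Slotine (2020).

**Theorem 3.1** (Excess risk of the Reflectron). *In the setting above, suppose that $d_\psi(\theta\,\|\,0)\le\frac\sigma2W^2$. Fix $\delta\in(0,1)$ and let*

$$
r=\sqrt{\frac{\log(4/\delta)}{m}} .
$$

*With probability at least $1-\delta$, there is a time $t\le\dfrac{\sigma W}{2Cr}$ at which*

$$
\hat\varepsilon(h_t)\le3\,LCW\,r\qquad\text{and}\qquad\varepsilon(h_t)\le40\,LCW\,r .
$$

**Proof.** Put $B=LCW$. Strong convexity gives $\|v(0)\|\le W$, so by (1) both errors are at most $B^2$ at time $0$. This settles the case $B\le r$, and we assume $r<B$ from now on.

*Step 1: the noise is small.* If $Z$ is centered and $|Z|\le c$, convexity of the exponential gives $\mathbb Ee^Z\le\cosh c\le e^{c^2/2}$. Apply this to each $\xi_i\langle v,\alpha_i\rangle$, conditionally on $x_i$. By independence, the function

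$$
F(v)=\langle v,N\rangle-\frac1{2m}\sum_{i=1}^m\langle v,\alpha_i\rangle^2
$$

satisfies $\mathbb Ee^{mF(v)}\le1$. Moreover, $\mathbb E_gF(v+g)\ge\langle v,N\rangle-\frac{C^2}2(\|v\|^2+s^2)$. Lemma 3.1 with $s^2=1/(mC^2)$ shows that, with probability at least $1-\delta/2$,

$$
\langle v,N\rangle-C^2\|v\|^2\le\frac{1/2+\log(2/\delta)}m\le r^2\qquad\text{for all }v .
$$

Taking $v=N/(2C^2)$ gives

$$
\|N\|\le2Cr. \tag{4}
$$

*Step 2: the empirical error controls the excess risk.* Since $e^{-z}\le1-z/2$ on $[0,1]$, independence gives

$$
\mathbb Ee^{-m\hat\varepsilon(v)}\le\big(1-\varepsilon(v)/2\big)^m\le e^{-m\varepsilon(v)/2}.
$$

Hence Lemma 3.1 applies to $F=\varepsilon/2-\hat\varepsilon$. Set $\rho=B/\sqrt m$ and $s^2=\rho/(LC)^2$, so that $W^2/(2ms^2)=\rho/2$. By (1), $\mathbb E_g(f_{v+g}-f_v)^2\le L^2C^2s^2=\rho$ at every $x$. The inequality $(a+b)^2\le2a^2+2b^2$ therefore gives

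$$
\mathbb E_g\,\varepsilon(v+g)\ge\tfrac12\varepsilon(v)-\rho,\qquad \mathbb E_g\,\hat\varepsilon(v+g)\le2\hat\varepsilon(v)+2\rho .
$$

By the lemma, with probability at least $1-\delta/2$, every $v$ with $\|v\|\le W$ satisfies

$$
\tfrac14\varepsilon(v)-2\hat\varepsilon(v)-\tfrac52\rho\ \le\ \tfrac12\rho+r^2 .
$$

Both $\rho$ and $r^2$ are at most $Br$, so

$$
\varepsilon(v)\le8\hat\varepsilon(v)+16Br\qquad\text{whenever }\|v\|\le W. \tag{5}
$$

*Step 3: stopping the flow.* With probability at least $1-\delta$, both (4) and (5) hold. Let $\tau=\inf\{t\ge0:\dot D(t)\ge-CWr\}$. For every finite $t\le\tau$,

$$
\tfrac\sigma2\|v(t)\|^2\le D(t)\le\tfrac\sigma2W^2-CWr\,t .
$$

Thus $\tau\le\sigma W/(2Cr)$ and $\|v(\tau)\|\le W$. By continuity $\dot D(\tau)\ge-CWr$, so (3) and (4) give

$$
\hat\varepsilon(h_\tau)\le L\,(2CWr+CWr)=3Br .
$$

Finally, (5) gives $\varepsilon(h_\tau)\le40Br$. $\square$

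**Comparison with the original statement.** We have followed the original proof in three conventions, none of which weakens the result.

1. *The radius.* The normalization $\frac\sigma2W^2$ is the one that proof needs to deduce $\|\theta\|\le W$. A hypothesis written as $d_\psi(\theta\,\|\,0)\le\frac12W^2$ corresponds to radius $W/\sqrt\sigma$.
2. *The horizon.* Our time bound has order $\frac{\sigma W}{C}\sqrt{m/\log(4/\delta)}$, as does the time $t_f$ derived there. A horizon that shrinks with $m$ is impossible, since (2) implies $\|\hat\theta(t)\|\le Ct/\sigma$.
3. *The logarithm.* For $\delta\le1/2$ we have $\log(4/\delta)\le3\log(1/\delta)$. As $\delta\to1$, an additive constant is present in the original proof and cannot be removed. For example, take $m=1$, $\alpha$ uniform on $\{e_1,e_2\}$, $\theta=(1,1)$, the logistic link and $\psi=\frac12\|\cdot\|^2$. The unobserved coordinate never moves, so $\varepsilon(h_t)\ge\frac12(u(1)-u(0))^2$ for all $t$.

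## 4 Vector-valued GLMs

For several outputs, Boffi and Slotine (2020) also need the vector contraction inequality of Maurer (2016). Our proof extends with no further tool.

Let $y\in[0,1]^n$ and $\mathbb E[y|x]=u(A(x)\theta)$, with $A(x)\in\mathbb R^{n\times p}$. Here $u$ acts coordinatewise through nondecreasing $L$-Lipschitz maps into $[0,1]$. Writing $A_i=A(x_i)$, the flow is

$$
\frac d{dt}\nabla\psi(\hat\theta)=-\frac1m\sum_{i=1}^mA_i^{\mathsf T}\big(u(A_i\hat\theta)-y_i\big),\qquad\hat\theta(0)=0 .
$$

The quantities $f_v$ and $\xi_i$ are now vectors. The errors are averages of $\|f_v\|^2$, and $N=\frac1m\sum_iA_i^{\mathsf T}\xi_i$.

**Theorem 4.1** (Excess risk with several outputs). *Suppose that every $A(x)$ has operator norm at most $C$ and Frobenius norm at most $H$, where $H>0$. Then Theorem 3.1 holds for this flow with*

$$
r^2=\frac nm\Big(\frac{H^2}{C^2}+\log\frac2\delta\Big).
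$$

**Proof.** Applying (1) in each coordinate gives

$$
\|f_v\|^2\le n,\qquad \|f_v-f_w\|\le L\|A(v-w)\|,\qquad \|f_v\|^2\le L\langle f_v,Av\rangle .
$$

Hence (3), the case $B\le r$ and Step 3 are unchanged. It remains to prove (4) and (5), using $\mathbb E_g\|Ag\|^2\le H^2s^2$.

For (4), the variable $\langle\xi_i,A_iv\rangle$ is conditionally centered and bounded by $\sqrt n\,\|A_iv\|$. So Lemma 3.1 applies to $F(v)=\langle v,N\rangle-\frac n{2m}\sum_i\|A_iv\|^2$. With $s^2=1/(mnC^2)$ it yields

$$
\langle v,N\rangle-nC^2\|v\|^2\le\frac{H^2/(2C^2)+\log(2/\delta)}m\le\frac{r^2}n .
$$

Taking $v=N/(2nC^2)$ gives (4).

For (5), use $F=(\varepsilon/2-\hat\varepsilon)/n$, which is admissible because $\|f_v\|^2/n\in[0,1]$. Set $\rho=LHW\sqrt{n/m}\le Br$ and $s^2=\rho/(LH)^2$. Then

$$
\mathbb E_g\|f_{v+g}-f_v\|^2\le\rho,\qquad \frac{nW^2}{2ms^2}=\frac\rho2,\qquad\frac{n\log(2/\delta)}m\le r^2 .
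$$

After multiplying the conclusion of the lemma by $n$, the computation of Step 2 gives (5). $\square$

If every row of $A(x)$ has norm at most $C_r$, we may take $H=C_r\sqrt n$ and obtain

$$
\varepsilon(h_t)\le\frac{40\,LW}{\sqrt m}\Big(C_r\,n+C\sqrt{n\log(2/\delta)}\Big).
$$

Theorem 4.2 of Boffi and Slotine (2020) has $C_rn^{3/2}$ in place of $C_rn$. Their separate bound on $\hat\varepsilon$ has no $C_r$ term, and we do not recover that refinement.

## 5 Broader impact

The statistical guarantee for the Reflectron can be proved from first principles, with no background in empirical processes. Step 2 uses neither the algorithm nor the monotonicity of $u$. It therefore applies to any method that achieves a small $\hat\varepsilon$ within a Euclidean ball around $\theta$. Gaussian smoothing is tied to the Euclidean assumptions of the main theorem, and we have not treated the variants for other norms.
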